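\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\dg}{\dagger}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}

\title{The suboptimality ratio of projective measurements restricted to a subspace supporting both states is one}
\author{Claude}
\date{Autonomous unpublished manuscript}

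\begin{document}
\maketitle

\begin{abstract}
A projective measurement can be used to bring a quantum state closer, on average, to a target state. When both states are supported on an $r$-dimensional subspace of a finite-dimensional complex Hilbert space, one would like to search only among the measurements aligned with that subspace. Senen-Cerda proved that this restriction reduces the optimal overlap by a factor of at most $O(\log(r)^4)$, and conjectured that the factor is bounded. We prove that it is exactly one. Moreover, at every local maximum, each measurement vector that contributes to the overlap lies in the span of the supports of the two states. The equality of optima extends to states of any rank whose $r$ leading eigenvectors span the same subspace, with a sharp penalty for misalignment in terms of their spectral gaps. The proof rests on a weighted trace inequality for the Hessian of the overlap on the unitary group.
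\end{abstract}

\section{Introduction}

Measurements disturb quantum states, and this disturbance can serve as a means of control \cite{pechen,wang2011}. Finding the best measurement for a control task is a nonconvex problem whose size is set by the ambient space, even when the states of interest occupy a small part of it. In this paper we determine whether the unoccupied dimensions are of any use for a single measurement.

Let $\cH$ be a complex Hilbert space of dimension $n$, and let $P(\cH)$ be its set of rank-one Projective Measurements (PMs). Measuring a state $\rho$ with $\cP=(P_1,\dots,P_n)$ produces on average the state $\cP[\rho]=\sum_i P_i\rho P_i$. The Procrustes problem of \cite{senen} asks for the PM whose random outcome has the least mean squared Frobenius distance to a target state $\tau$. This amounts to maximizing the overlap $\Tr[\tau\cP[\rho]]$. The \emph{suboptimality ratio} $K_{n,r}$ is the least constant such that
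\begin{equation}
\max_{\cP\in P(\cH)}\Tr\bigl[\tau\cP[\rho]\bigr]\le K_{n,r}\max_{\cQ\in P(\cS)}\Tr\bigl[\tau\cQ[\rho]\bigr]
\end{equation}
whenever $\rho$ and $\tau$ are supported on a subspace $\cS\subseteq\cH$ of dimension $r$. Senen-Cerda \cite[Theorem 1]{senen} showed that $K_{n,r}\le c\log(r)^4$ for $n\ge r\ge2$. The same paper conjectures that $K_{n,r}$ is bounded by a universal constant and, on numerical evidence, raises the possibility that this constant is one \cite[Section 5]{senen}.

Our main result settles the conjecture with the best possible constant:
\begin{equation}
K_{n,r}=1\qquad\text{for all } n\ge r\ge1.
\label{eq:main}
\end{equation}
We also go beyond \eqref{eq:main} in two ways. First, we locate the optimizers. At any PM satisfying the first and second order necessary conditions for a maximum, every basis vector with a nonzero contribution to the overlap belongs to $\cS$. Second, we weaken the support assumption. Aligned PMs remain optimal whenever $\cS$ is spanned by $r$ leading eigenvectors of $\rho$ and also by $r$ leading eigenvectors of $\tau$. This covers, for instance, states supported on $\cS$ that have passed through depolarizing noise.

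The proof is local. If a contributing vector is not in $\cS$, then it overlaps with a common null vector $z$ of $\rho$ and $\tau$. We rotate the measurement in planes that contain $z$, and show that a weighted sum of the resulting second derivatives is nonnegative. At a maximum they must then all vanish, and we show that this is impossible. The weights depend on the two states. Some such dependence is needed: we prove that for large $r$ no randomized rule that ignores the states can replace a general PM by an aligned one without loss.

\subsection{Related Literature}

The closest work is \cite{senen}, from which we take the problem and most of the notation. Its bound is obtained by partitioning a Parseval frame, randomizing with Gaussian matrices, and applying complex interpolation. We know of no later improvement of that bound. Our proof does not use these tools.

Control by nonselective measurements was solved for two-level systems by Pechen, Il'in, Shuang and Rabitz \cite{pechen}. Wang et al.\ \cite{wang2011} derived the first order conditions in any dimension and solved several special cases for one measurement. These include two pure states, for which the restriction to $\cS$ is lossless. Their first order condition is equation \eqref{eq:first} below. The subspace question for a sequence of measurements between pure states is studied in \cite{wang2015}.

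For the measured relative entropy, PMs on the original space are known to be as good as general measurements \cite{berta}. Salazar \cite{salazar} recently showed that, for faithful states and a class of measured $f$-divergences, every second order stationary PM is globally optimal. Those objectives are sums of jointly convex functions of the two outcome probabilities. Ours is the sum of their products, and the product is neither convex nor concave.

Two general ideas in our proof come from elsewhere. Building test directions for the Hessian from a null vector is standard in low-rank semidefinite optimization \cite{journee}. Proving instability by summing second variations over a family of directions is the method of Lawson and Simons \cite{lawson}. The steps specific to this paper are the weighted inequality of Section~\ref{sec:trace} and the analysis of its equality case in Section~\ref{sec:flat}.

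\section{Preliminaries}

All Hilbert spaces are complex and finite-dimensional. We write $A\succeq0$ if $A$ is positive semidefinite, $\|A\|_{\mathrm F}^2=\Tr[AA^\dg]$, and $[A,B]=AB-BA$. The identity is $I$, the standard basis vectors are $e_1,e_2,\dots$, and $D_v$ is the diagonal matrix with diagonal $v$. A state is an operator $\rho\succeq0$ of unit trace. We will use that $A\succeq0$ implies $|A_{ij}|^2\le A_{ii}A_{jj}$.

\subsection{Procrustes problem for projective measurements}

A PM $\cP\in P(\cH)$ consists of the projectors $P_i=u_iu_i^\dg$ onto the vectors of an orthonormal basis $u_1,\dots,u_n$. Its overlap is
\begin{equation}
\Tr\bigl[\tau\cP[\rho]\bigr]=\sum_{i=1}^n(u_i^\dg\rho u_i)(u_i^\dg\tau u_i).
\label{eq:overlap}
\end{equation}
For states $\rho$ and $\tau$, let $\sigma_\cP$ be the random outcome state, equal to $P_i$ with probability $u_i^\dg\rho u_i$. Expanding the square gives
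\begin{equation}
\mathbb E\bigl[\|\tau-\sigma_\cP\|_{\mathrm F}^2\bigr]=1+\Tr[\tau^2]-2\Tr\bigl[\tau\cP[\rho]\bigr].
\label{eq:procrustes}
\end{equation}

\begin{definition}\label{def:critical}
Let $\rho,\tau\succeq0$ and $\cP\in P(\cH)$. An index $i$ is \emph{active} if the $i$th term of \eqref{eq:overlap} is positive. For a skew-Hermitian $X$ and $s\in\mathbb R$, let $\varphi_X(s)$ be the overlap of the PM with basis $e^{-sX}u_1,\dots,e^{-sX}u_n$. We call $\cP$ \emph{second order critical} if
\begin{equation}
\varphi_X'(0)=0\quad\text{and}\quad\varphi_X''(0)\le0\qquad\text{for every skew-Hermitian }X.
\label{eq:soc}
\end{equation}
\end{definition}

Every local maximizer of \eqref{eq:overlap} is second order critical.

\subsection{Restriction to aligned projective measurements}

Let $\cS\subseteq\cH$ have dimension $r$ and orthogonal projector $\Pi$. A PM is \emph{aligned} with $\cS$ if each of its vectors lies in $\cS$ or in $\cS^\perp$. We denote the set of aligned PMs by $P_\cS(\cH)$. Up to ordering, an aligned PM consists of an element $\cQ$ of $P(\cS)$ and an element of $P(\cS^\perp)$, which can be chosen independently. If $\rho$ and $\tau$ are supported on $\cS$, meaning that their ranges lie in $\cS$, then its overlap is $\Tr[\tau\cQ[\rho]]$.

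\begin{definition}
Let $\rho$ be Hermitian with eigenvalues $\lambda_1(\rho)\ge\dots\ge\lambda_n(\rho)$, and let $1\le r<n$. We say that $\cS$ is a \emph{leading subspace} of $\rho$ if it is spanned by orthonormal eigenvectors for $\lambda_1(\rho),\dots,\lambda_r(\rho)$. The corresponding gap is $g_\rho=\lambda_r(\rho)-\lambda_{r+1}(\rho)\ge0$.
\end{definition}

If a state $\rho$ is supported on $\cS\ne\cH$, then $\cS$ is a leading subspace of $(1-\varepsilon)\rho+\varepsilon I/n$ for every $\varepsilon\in[0,1]$.

\section{Suboptimality ratio of projective measurements}

Our main theorem removes the factor $c\log(r)^4$ from \cite[Theorem 1]{senen}. The three theorems of this section are proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $\cS\subseteq\cH$ be complex Hilbert spaces of dimensions $1\le r\le n$. For all $\rho,\tau\succeq0$ supported on $\cS$,
\[
\max_{\cP\in P(\cH)}\Tr\bigl[\tau\cP[\rho]\bigr]=\max_{\cQ\in P(\cS)}\Tr\bigl[\tau\cQ[\rho]\bigr].
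\]
In particular, $K_{n,r}=1$.
\end{theorem}

By \eqref{eq:procrustes}, the approximation inequality of \cite[Corollary 1]{senen} becomes an identity.

\begin{corollary}
For all states $\rho$ and $\tau$ supported on $\cS$,
\[
\min_{\cP\in P(\cH)}\mathbb E\bigl[\|\tau-\sigma_\cP\|_{\mathrm F}^2\bigr]=\min_{\cQ\in P(\cS)}\mathbb E\bigl[\|\tau-\sigma_\cQ\|_{\mathrm F}^2\bigr].
\]
\end{corollary}

We deduce Theorem~\ref{thm:main} from a stronger statement about the optimization landscape.

\begin{theorem}\label{thm:local}
Let $\rho,\tau\succeq0$ on $\cH$, and let $\cP\in P(\cH)$ be second order critical, with basis $u_1,\dots,u_n$. Then $u_i\in\ran(\rho+\tau)$ for every active index $i$.
\end{theorem}

Thus a critical point with an active vector outside $\ran(\rho+\tau)$ always has a direction of strictly positive curvature. The theorem does not assert that local maxima are global.

The last theorem allows full-rank states, and also a general Hermitian target observable as in \cite{pechen}. It quantifies the loss caused by misalignment.

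\begin{theorem}\label{thm:leading}
Let $\rho$ and $\tau$ be Hermitian operators on $\cH$, and let $\cS$, of dimension $1\le r<n$, be a leading subspace of both. For every $\cP\in P(\cH)$,
\begin{equation}
\Tr\bigl[\tau\cP[\rho]\bigr]+g_\rho g_\tau\bigl\|\Pi-\cP[\Pi]\bigr\|_{\mathrm F}^2\le\max_{\cQ\in P_\cS(\cH)}\Tr\bigl[\tau\cQ[\rho]\bigr].
\label{eq:leading}
\end{equation}
Hence some maximizer of the overlap over $P(\cH)$ is aligned with $\cS$. If $g_\rho g_\tau>0$, then every maximizer is aligned.
\end{theorem}

\begin{remark}
Projectors of higher rank do not increase the maximal overlap. Let $R_1,\dots,R_l$ be orthogonal projectors with sum $I$, and choose in the range of each $R_k$ an orthonormal eigenbasis of $R_k\rho R_k$. The resulting $\cP\in P(\cH)$ satisfies $\cP[\rho]=\sum_kR_k\rho R_k$. So Theorem~\ref{thm:main} also holds when degenerate PMs are allowed.
\end{remark}

\section{Proof of Theorems~\ref{thm:main}--\ref{thm:leading}}\label{sec:proof}

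Most of the work goes into Theorem~\ref{thm:local}. The argument has six steps, carried out in Sections~\ref{sec:stationary}--\ref{sec:combine}.
\begin{itemize}
\item[(i)] \emph{Stationarity conditions.} We compute the gradient and the Hessian of the overlap in the measurement basis.
\item[(ii)] \emph{Reduction.} A counterexample yields a second order critical pair of matrices with positive diagonals and a common null vector $z$ with positive entries.
\item[(iii)] \emph{Phase averaging.} The Hessian along rotations that move $z$, averaged over a phase, is given by an explicit matrix $N\preceq0$.
\item[(iv)] \emph{Trace inequality.} A weighted trace of $N$ is nonnegative, so $N=0$.
\item[(v)] \emph{Equality case.} These rotations then lie in the kernel of the Hessian. This forces both matrices to have nonnegative entries, so that $z$ cannot be a null vector.
\item[(vi)] \emph{Combining all steps.} We obtain Theorem~\ref{thm:local}, and from it the other two theorems.
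\end{itemize}

\subsection{Stationarity conditions}\label{sec:stationary}

Let $A$ and $B$ be the matrices of $\rho$ and $\tau$ in the basis of $\cP$, and write $a_i=A_{ii}$ and $b_i=B_{ii}$. In these coordinates,
\begin{equation}
\varphi_X(s)=\sum_i\bigl(e^{sX}Ae^{-sX}\bigr)_{ii}\bigl(e^{sX}Be^{-sX}\bigr)_{ii}.
\label{eq:phi}
\end{equation}
We call a pair $(A,B)$ of Hermitian matrices, of any common size, second order critical if the functions \eqref{eq:phi} satisfy \eqref{eq:soc}.

Given a skew-Hermitian $X$, let $\dot A=[X,A]$ and $\dot B=[X,B]$. These matrices are Hermitian, and we denote their diagonals by $\dot a$ and $\dot b$. Define the skew-Hermitian matrices
\begin{align}
\Omega&=[A,D_b]+[B,D_a],\nonumber\\
\dot\Omega_X&=[\dot A,D_b]+[\dot B,D_a]+[A,D_{\dot b}]+[B,D_{\dot a}].\label{eq:omegadot}
\end{align}
Differentiating \eqref{eq:phi} gives
\begin{align}
\varphi_X'(0)&=\Tr[\dot AD_b]+\Tr[\dot BD_a]=\Tr[X\Omega],\label{eq:d1}\\
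\varphi_X''(0)&=\Tr\bigl[[X,\dot A]D_b\bigr]+\Tr\bigl[[X,\dot B]D_a\bigr]+2\sum_i\dot a_i\dot b_i.\label{eq:d2}
\end{align}

\begin{lemma}\label{lem:stationary}
Let $(A,B)$ be second order critical.
\begin{itemize}
\item[(a)] We have $\Omega=0$, that is,
\begin{equation}
A_{ij}(b_j-b_i)+B_{ij}(a_j-a_i)=0\qquad\text{for all }i,j.
\label{eq:first}
\end{equation}
\item[(b)] If $X$ is skew-Hermitian and $\varphi_X''(0)=0$, then $\dot\Omega_X=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $X=\Omega$ in \eqref{eq:d1} to get $-\|\Omega\|_{\mathrm F}^2=0$.

For (b), consider the real bilinear form $H(X,Y)=\Tr[Y\dot\Omega_X]$ on skew-Hermitian matrices. By cyclicity of the trace,
\begin{align*}
H(X,Y)={}&\Tr\bigl[[Y,[X,A]]D_b\bigr]+\Tr\bigl[[Y,[X,B]]D_a\bigr]\\
&+\sum_i\bigl([Y,A]_{ii}[X,B]_{ii}+[X,A]_{ii}[Y,B]_{ii}\bigr).
\end{align*}
In particular $H(X,X)=\varphi_X''(0)\le0$. The Jacobi identity and (a) give
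\[
H(X,Y)-H(Y,X)=\Tr\bigl[[Y,X]\,\Omega\bigr]=0.
\]
So $-H$ is symmetric and positive semidefinite. If $H(X,X)=0$, the Cauchy--Schwarz inequality gives $H(X,Y)=0$ for all $Y$. Now take $Y=\dot\Omega_X$.
\end{proof}

\subsection{Reduction to a positive null vector}

\begin{definition}
An \emph{obstruction} is a triple $(A,B,z)$ such that, for some $m\ge1$:
\begin{itemize}
\item $A,B\succeq0$ are $m\times m$ matrices with strictly positive diagonals;
\item the pair $(A,B)$ is second order critical;
\item $z\in\mathbb R^m$ is a unit vector with strictly positive entries, and $Az=Bz=0$.
\end{itemize}
\end{definition}

This definition is symmetric in $A$ and $B$.

\begin{lemma}\label{lem:reduction}
If Theorem~\ref{thm:local} fails, then an obstruction exists.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the matrices of a counterexample in its measurement basis, and let $\mathcal I$ be the set of active indices. We have $\ran(A+B)^\perp=\ker A\cap\ker B$. Hence there are $k\in\mathcal I$ and $y\in\ker A\cap\ker B$ with $y_k\ne0$.

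We claim that $A_{ij}=B_{ij}=0$ whenever $i\notin\mathcal I$ and $j\in\mathcal I$. By symmetry we may assume $a_i=0$. Then $A_{ij}=0$ because $A\succeq0$, and \eqref{eq:first} becomes $B_{ij}a_j=0$. Since $a_j>0$, the claim follows. Both matrices are therefore block diagonal with respect to $\mathcal I$ and its complement. So $y$ remains a common null vector when its entries outside $\mathcal I$ are set to zero.

Let $J=\{i\in\mathcal I:y_i\ne0\}$, which contains $k$. The principal submatrices $A_J$ and $B_J$ are positive semidefinite, have positive diagonals, and annihilate $y_J=(y_i)_{i\in J}$. If $X$ is supported on $J\times J$, the functions \eqref{eq:phi} for $(A,B)$ and for $(A_J,B_J)$ differ by a constant. Thus $(A_J,B_J)$ is second order critical.

Finally, choose a diagonal unitary $U$ such that $Uy_J$ has positive entries. Conjugating both matrices and $X$ by $U$ leaves \eqref{eq:phi} unchanged. Hence $(UA_JU^\dg,\,UB_JU^\dg,\,Uy_J/\|y_J\|)$ is an obstruction.
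\end{proof}

\subsection{Phase averaging}

In this section and the next two, we suppose that $(A,B,z)$ is an obstruction. Set
\[
t_i=z_i^2,\qquad\alpha=\sum_it_ia_i,\qquad\beta=\sum_it_ib_i,\qquad M=AD_b+BD_a.
\]
Note that $\sum_it_i=1$. By Lemma~\ref{lem:stationary}(a) we have $M-M^\dg=\Omega=0$. Therefore
\begin{equation}
M=M^\dg\qquad\text{and}\qquad Mz=D_bAz+D_aBz=0.
\label{eq:M}
\end{equation}
For $x\in\C^m$, define the skew-Hermitian matrix $X_x=zx^\dg-xz^\dg$, and let $h(x)=\frac12\varphi_{X_x}''(0)$. By assumption, $h(x)\le0$.

\begin{lemma}\label{lem:average}
The Hermitian matrix
\begin{equation}
N=\beta A+\alpha B+AD_tB+BD_tA-M
\label{eq:N}
\end{equation}
satisfies $\frac12\bigl(h(x)+h(\ci x)\bigr)=x^\dg Nx$ for all $x\in\C^m$. In particular, $N\preceq0$.
\end{lemma}

\begin{proof}
Let $X=X_x$ and $y=Ax$. From $Az=0$ we get $z^\dg y=0$ and
\begin{equation}
\dot A=zy^\dg+yz^\dg,\qquad\dot a_i=z_i(y_i+\bar y_i).
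\label{eq:Adot}
\end{equation}
Multiplying out,
\[
X\dot A=(x^\dg z)\,zy^\dg+(x^\dg y)\,zz^\dg-xy^\dg.
\]
Since $[X,\dot A]=X\dot A+(X\dot A)^\dg$ and $z^\dg D_bz=\beta$, it follows that
\[
\tfrac12\Tr\bigl[[X,\dot A]D_b\bigr]=\re\bigl((x^\dg z)\,x^\dg AD_bz\bigr)+\beta\,x^\dg Ax-\re\bigl(x^\dg AD_bx\bigr).
\]
The same identity holds with $(A,D_b,\beta)$ replaced by $(B,D_a,\alpha)$. We add the two identities and insert them in \eqref{eq:d2}. The first terms sum to $\re((x^\dg z)\,x^\dg Mz)$, which vanishes by \eqref{eq:M}. We obtain
\[
h(x)=x^\dg(\beta A+\alpha B-M)x+4\sum_it_i\re\bigl((Ax)_i\bigr)\re\bigl((Bx)_i\bigr).
\]
Replacing $x$ by $\ci x$ preserves the first term, and turns each product of real parts into the product of the imaginary parts. Since $\re\xi\,\re\eta+\im\xi\,\im\eta=\re(\bar\xi\eta)$, the second term averages to
\[
2\sum_it_i\re\bigl(\overline{(Ax)_i}\,(Bx)_i\bigr)=x^\dg(AD_tB+BD_tA)x.\qedhere
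\]
\end{proof}

\subsection{A weighted trace inequality}\label{sec:trace}

The following inequality is the central step. Its weights emphasize the outcomes that contribute least to the overlap.

\begin{lemma}\label{lem:trace}
Let $p_i=\sqrt{a_ib_i}$, and let $W$ be the diagonal matrix with entries $t_i/p_i$. Then
\begin{equation}
\sum_j\frac{t_j}{a_jb_j}\,N_{jj}\ \ge\ 2\,\bigl\|A^{1/2}WB^{1/2}\bigr\|_{\mathrm F}^2.
\label{eq:trace}
\end{equation}
Consequently, $N=0$ and $AWB=0$.
\end{lemma}

\begin{proof}
Let $\gamma_{ij}=\re(A_{ij}B_{ji})/(p_ip_j)$. As $A$ and $B$ are positive semidefinite, $\gamma_{ij}=\gamma_{ji}$ and $|\gamma_{ij}|\le1$. We have $M_{jj}=2a_jb_j$, so \eqref{eq:N} gives
\[
N_{jj}=\sum_it_i\bigl(a_jb_i+a_ib_j+2\gamma_{ij}p_ip_j\bigr)-2a_jb_j.
\]
Using $\sum_jt_j=1$, we find
\begin{align*}
\sum_j\frac{t_j}{a_jb_j}N_{jj}
&=\sum_{i,j}t_it_j\Bigl(\frac{b_i}{b_j}+\frac{a_i}{a_j}+2\gamma_{ij}\frac{p_i}{p_j}\Bigr)-2\\
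&\ge2\sum_{i,j}t_it_j(1+\gamma_{ij})\frac{p_i}{p_j}-2&&\text{(AM--GM)}\\
&=\sum_{i,j}t_it_j(1+\gamma_{ij})\Bigl(\frac{p_i}{p_j}+\frac{p_j}{p_i}\Bigr)-2&&(\gamma_{ij}=\gamma_{ji})\\
&\ge2\sum_{i,j}t_it_j(1+\gamma_{ij})-2&&(1+\gamma_{ij}\ge0)\\
&=2\sum_{i,j}t_it_j\gamma_{ij}.
\end{align*}
The last sum equals $\re\Tr[AWBW]=\|A^{1/2}WB^{1/2}\|_{\mathrm F}^2$, which proves \eqref{eq:trace}.

By Lemma~\ref{lem:average}, every $N_{jj}$ is nonpositive, so both sides of \eqref{eq:trace} vanish. The weights are positive, so $N$ has zero diagonal. Together with $N\preceq0$, this gives $N=0$. Likewise $A^{1/2}WB^{1/2}=0$, and hence $AWB=0$.
\end{proof}

\subsection{The equality case}\label{sec:flat}

\begin{proposition}\label{prop:none}
No obstruction exists.
\end{proposition}

\begin{proof}
Let $(A,B,z)$ be an obstruction. By Lemmas~\ref{lem:average} and~\ref{lem:trace}, $h(x)+h(\ci x)=0$ for every $x$. Both terms are nonpositive, so $h(x)=0$. Lemma~\ref{lem:stationary}(b) then gives
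\begin{equation}
\dot\Omega_{X_x}=0\qquad\text{for all }x\in\C^m.
\label{eq:flat}
\end{equation}

If $v=Ax=Bx'$, then $v^\dg Wv=x^\dg AWBx'=0$ by Lemma~\ref{lem:trace}. Since $W$ is positive definite, $v=0$. Thus $\ran A\cap\ran B=\{0\}$, and taking orthogonal complements gives $\ker A+\ker B=\C^m$. So every $y\in\ran A$ can be written as $y=Ax$ with $Bx=0$.

For such an $x$ and $X=X_x$ we have $\dot B=0$. By \eqref{eq:omegadot}, equation \eqref{eq:flat} reduces to $[\dot A,D_b]+[B,D_{\dot a}]=0$. By \eqref{eq:Adot}, its $(i,k)$ entry is
\[
(z_i\bar y_k+y_iz_k)(b_k-b_i)+B_{ik}\bigl(z_k(y_k+\bar y_k)-z_i(y_i+\bar y_i)\bigr)=0.
\]
This holds for both $y$ and $\ci y$, so the part that is complex linear in $y$ vanishes separately:
\[
y_iz_k(b_k-b_i)+B_{ik}(z_ky_k-z_iy_i)=0\qquad\text{for all }y\in\ran A.
\]
Choose $y=Ae_k$, so that $y_i=A_{ik}$ and $y_k=a_k$. By \eqref{eq:first}, $A_{ik}(b_k-b_i)=B_{ik}(a_i-a_k)$. Substituting gives the first identity below, and exchanging the roles of $A$ and $B$ gives the second:
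\[
B_{ik}(z_ka_i-z_iA_{ik})=0,\qquad A_{ik}(z_kb_i-z_iB_{ik})=0\qquad\text{for all }i,k.
\]

Suppose that $B_{ik}\ne0$. The first identity gives $A_{ik}=a_iz_k/z_i>0$, and the second then gives $B_{ik}=b_iz_k/z_i>0$. So all entries of $B$ are real and nonnegative. Therefore $(Bz)_i\ge b_iz_i>0$, which contradicts $Bz=0$.
\end{proof}

\subsection{Combining all steps}\label{sec:combine}

Lemma~\ref{lem:reduction} and Proposition~\ref{prop:none} together prove Theorem~\ref{thm:local}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $\cQ\in P(\cS)$ extends to an aligned PM with the same overlap, so the left-hand side is at least the right-hand side.

Conversely, by compactness there is a maximizer $\cP\in P(\cH)$, and it is second order critical. By Theorem~\ref{thm:local}, its active vectors form an orthonormal family in $\ran(\rho+\tau)\subseteq\cS$. Complete this family to an orthonormal basis of $\cS$, and let $\cQ$ be the corresponding PM. The sum \eqref{eq:overlap} for $\cQ$ contains every nonzero term of the sum for $\cP$, and its other terms are nonnegative. Hence $\Tr[\tau\cQ[\rho]]\ge\Tr[\tau\cP[\rho]]$.
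\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leading}]
Let $\lambda=\lambda_{r+1}(\rho)$ and $\mu=\lambda_r(\tau)$. Both $\rho$ and $\tau$ commute with $\Pi$, and since $\cS$ is leading for both,
\begin{align*}
\rho_+&:=(\rho-\lambda I)\Pi\succeq g_\rho\Pi,&\rho_-&:=(\lambda I-\rho)(I-\Pi)\succeq0,\\
\tau_+&:=(\tau-\mu I)\Pi\succeq0,&\tau_-&:=(\mu I-\tau)(I-\Pi)\succeq g_\tau(I-\Pi).
\end{align*}
Insert $\rho=\lambda I+\rho_+-\rho_-$ and $\tau=\mu I+\tau_+-\tau_-$ in \eqref{eq:overlap}. This gives
\begin{equation}
\Tr\bigl[\tau\cP[\rho]\bigr]=c_0+\Tr\bigl[\tau_+\cP[\rho_+]\bigr]+\Tr\bigl[\tau_-\cP[\rho_-]\bigr]-\Tr\bigl[\tau_-\cP[\rho_+]\bigr]-\Tr\bigl[\tau_+\cP[\rho_-]\bigr],
\label{eq:split}
\end{equation}
where $c_0=\lambda\Tr\tau+\mu\Tr\rho-n\lambda\mu$ does not depend on $\cP$.

Let $m_+$ be the maximal overlap of $(\rho_+,\tau_+)$ over $P(\cS)$, and let $m_-$ be that of $(\rho_-,\tau_-)$ over $P(\cS^\perp)$. For an aligned PM, the last two traces in \eqref{eq:split} vanish and the first two can be maximized independently. So the right-hand side of \eqref{eq:leading} equals $c_0+m_++m_-$.

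Now let $\cP$ be arbitrary. By Theorem~\ref{thm:main}, applied to $\cS$ and to $\cS^\perp$, the first two traces on the right of \eqref{eq:split} are at most $m_+$ and $m_-$. The fourth is nonnegative. With $w_i=u_i^\dg\Pi u_i\in[0,1]$, the third satisfies
\[
\Tr\bigl[\tau_-\cP[\rho_+]\bigr]\ge g_\rho g_\tau\sum_iw_i(1-w_i).
\]
Moreover,
\[
\sum_iw_i(1-w_i)=\Tr[\Pi^2]-\sum_iw_i^2=\bigl\|\Pi-\cP[\Pi]\bigr\|_{\mathrm F}^2.
\]
This proves \eqref{eq:leading}. The last quantity is zero exactly when every $w_i$ is $0$ or $1$, that is, when $\cP$ is aligned. The statements about maximizers follow.
\end{proof}

\section{Sharpness of the results}

We close with examples that mark the limits of the three theorems.

\begin{example}
The word ``active'' cannot be dropped from Theorem~\ref{thm:local}, and a maximizer need not be aligned. Let $2\le r<n$, let $\psi\in\cS$ be a unit vector, and take $\rho=\psi\psi^\dg$ and $\tau=\Pi/r$. Then $\ran(\rho+\tau)=\cS$ and the overlap is at most $1/r$. Every basis that contains $\psi$ attains this value, whether or not it is aligned.
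\end{example}

\begin{example}
The coefficient $g_\rho g_\tau$ in Theorem~\ref{thm:leading} is sharp. For $\rho=\tau=\Pi/r$ both gaps equal $1/r$, and the left-hand side of \eqref{eq:leading} is $r^{-2}\sum_i\bigl(w_i^2+w_i(1-w_i)\bigr)=1/r$. So equality holds for every $\cP$.
\end{example}

\begin{example}
In Theorem~\ref{thm:leading} it is not enough that $\cS$ be invariant under both states. On $\C^2$, take $\rho=e_1e_1^\dg$, $\tau=e_2e_2^\dg$ and $\cS=\C e_1$. The aligned PMs have overlap $0$, while the basis $(e_1\pm e_2)/\sqrt2$ has overlap $1/2$.
\end{example}

Theorem~\ref{thm:main} also depends on there being a single pair of states. The next result is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:ensemble}
Let $r\ge5000$ and $n=r+1$. There are an $r$-dimensional subspace $\cS\subset\C^n$, pure states $\rho_1,\dots,\rho_n$ supported on $\cS$, and $\cP\in P(\C^n)$ such that
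\[
\sum_{k=1}^n\Tr\bigl[\rho_k\cP[\rho_k]\bigr]=r-1+\frac1r,\qquad\text{whereas}\qquad\max_{\cQ\in P(\cS)}\sum_{k=1}^n\Tr\bigl[\rho_k\cQ[\rho_k]\bigr]<r-1.
\]
\end{proposition}

For this $\cP$, no random $\cQ\in P(\cS)$ can satisfy $\mathbb E\Tr[\tau\cQ[\rho]]\ge\Tr[\tau\cP[\rho]]$ for all states $\rho,\tau$ on $\cS$ at once. So Theorem~\ref{thm:main} cannot be obtained by rounding $\cP$ without looking at the states.

Our argument also does not cover several consecutive measurements, because an intermediate state need not be supported on $\cS$. We leave the following open.

\begin{question}
Let $\rho$ and $\tau$ be mixed states supported on $\cS$, and let $L\ge2$. Is the maximum of $\Tr[\tau\,(\cP_L\circ\dots\circ\cP_1)[\rho]]$ over $P(\cH)^L$ always attained at aligned PMs?
\end{question}

\appendix
\section{Proof of Proposition~\ref{prop:ensemble}}\label{app}

Let $\mathbf 1=e_1+\dots+e_n$ and $\cS=\mathbf 1^\perp$. Define
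\[
\psi_k=\sqrt{n/r}\,\bigl(e_k-\mathbf 1/n\bigr),\qquad\rho_k=\psi_k\psi_k^\dg.
\]
The unit vectors $\psi_k$ form a regular simplex in $\cS$. They satisfy
\begin{equation}
\sum_k\psi_k=0,\qquad\sum_k\rho_k=\frac nr\,\Pi,\qquad\psi_k^\dg\psi_l=-\frac1r\quad(k\ne l).
\label{eq:simplex}
\end{equation}
Let $\cP$ be the PM of the standard basis. One coordinate of $\psi_k$ has squared modulus $r/n$, and the other $r$ have squared modulus $1/(rn)$. Hence
\[
\sum_k\Tr\bigl[\rho_k\cP[\rho_k]\bigr]=n\Bigl(\frac{r^2}{n^2}+\frac1{rn^2}\Bigr)=r-1+\frac1r.
\]

Now let $\cQ\in P(\cS)$ have basis $q_1,\dots,q_r$, and put $c_{ik}=|q_i^\dg\psi_k|^2$. Then $\sum_ic_{ik}=1$, and $\sum_kc_{ik}=n/r$ by \eqref{eq:simplex}. Set
\[
\delta_k=1-\Tr\bigl[\rho_k\cQ[\rho_k]\bigr]=1-\sum_ic_{ik}^2\ge0.
\]
We must show that $\sum_k\delta_k>2$. Suppose instead that $\sum_k\delta_k\le2$.

Let $m_k=\max_ic_{ik}$, attained at the index $i(k)$. The sum $\sum_ic_{ik}^2$ is at most $m_k$, and also at most $m_k^2+(1-m_k)^2$. Therefore
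\begin{equation}
\delta_k\ge1-m_k\qquad\text{and}\qquad\delta_k\ge2m_k(1-m_k).
\label{eq:delta}
\end{equation}
If $k\ne l$ and $i(k)=i(l)$, then $m_k+m_l\le n/r$. Such a pair exists because $n>r$. So some $k_0$ has $m_{k_0}\le n/(2r)<0.51$, and thus $\delta_{k_0}>0.49$.

Let $G=\{k:m_k\ge0.9\}$. Then $k_0\notin G$, and $k\mapsto i(k)$ is injective on $G$ because $n/r<1.8$. By \eqref{eq:delta}, at most $20$ indices lie outside $G$, so $|G|\ge4981$.

For $k\in G$, let $f_k$ be the unit multiple of $q_{i(k)}$ with $f_k^\dg\psi_k=\sqrt{m_k}$. Then $\|f_k-\psi_k\|^2=2(1-\sqrt{m_k})$, and \eqref{eq:delta} gives
\[
\delta_k\ge m_k(1+\sqrt{m_k})\,\|f_k-\psi_k\|^2\ge1.75\,\|f_k-\psi_k\|^2.
\]
The vectors $f_k$ are orthonormal, so $\|\sum_{k\in G}f_k\|=\sqrt{|G|}$. By \eqref{eq:simplex},
\[
\Bigl\|\sum_{k\in G}\psi_k\Bigr\|=\Bigl\|\sum_{k\notin G}\psi_k\Bigr\|\le\sqrt{20}.
\]
The Cauchy--Schwarz and triangle inequalities now yield
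\[
\sum_{k\in G}\|f_k-\psi_k\|^2\ge\frac1{|G|}\Bigl\|\sum_{k\in G}(f_k-\psi_k)\Bigr\|^2\ge\Bigl(1-\sqrt{20/4981}\Bigr)^2>0.87.
\]
Altogether $\sum_k\delta_k>1.75\cdot0.87+0.49>2$, a contradiction. \qed

\end{document}
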